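# OPTIMAL PERFORMANCE OF $\ell_1$ OPTIMIZATION WITH A BERNOULLI NULL-SPACE OF ANY CODIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $m\times n$ measurement matrices whose null-space is spanned by $n-m$ independent random sign vectors. Stojnic analyzed $\ell_1$ optimization for these matrices when $m$ is a large fraction of $n$. We show that for every $m$ the orthogonal projection with this null-space satisfies the Johnson–Lindenstrauss lemma with sub-gaussian tails. Consequently, $m=O(k\log(en/k))$ measurements recover all $k$-sparse vectors, and the null-space attains the Garnaev–Gluskin bound, each with failure probability exponentially small in $m$. Both orders are optimal. When $m=o(n)$ we also obtain leading constants, by coupling the matrix with the product of a Gaussian matrix and a near-isometry. For $k=o(n)$ the weak threshold is $m\sim 2k\log(n/k)$, and $(2e+o(1))k\log(n/k)$ measurements suffice for strong recovery.

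**Index Terms:** compressed sensing, $\ell_1$-optimization, Bernoulli null-space, Euclidean sections

## 1. INTRODUCTION

The problem considered here is to determine a $k$-sparse vector $x\in\mathbb R^n$ from

$$Ax=y,\tag{1}$$

where $A$ is an $m\times n$ matrix. The standard method [4] is to solve

$$\min\|x\|_1\quad\text{subject to}\quad Ax=y.\tag{2}$$

If $x$ is known to be non-negative, one solves instead

$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ x\ge0.\tag{3}$$

We say that $x$ is *recovered* if it is the unique minimizer.

When the *entries* of $A$ are independent Gaussians or signs, $m=O(k\log(en/k))$ measurements recover all $k$-sparse vectors [3]. No matrix achieves a better order [10]. For Gaussian matrices and $k/n\to0$, Donoho and Tanner [7] found the constants: $2k\log(n/k)$ measurements for one fixed vector (weak recovery), and $2ek\log(n/k)$ as a sufficient number for all vectors (strong recovery).

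Stojnic [22] put the randomness in a *basis of the null-space*. A matrix is *null-bernoulli* if its null-space is spanned by $n-m$ independent sign vectors. Its rows are then complicated functions of the signs. The null-bernoulli bounds stated in [22] are vacuous for $\alpha=m/n\le1/2$, as are the related orthant thresholds of [8]. The universality laws of Oymak and Tropp [19] have errors that are small compared with $n$, which does not suffice when $m$ is much smaller than $n$.

The same subspaces have been studied as Euclidean sections of $\ell_1^n$. There one asks for the largest $c(\alpha)$ such that $\|w\|_1\ge c(\alpha)\sqrt n\|w\|_2$ throughout the span. An exponentially small value was obtained in [17], and polynomial ones in [2, 20]. For instance, [2, Theorem 9] gives the order $\alpha^{5/2}/\log(1/\alpha)$ for small $\alpha\ge Cn^{-1/6}\log n$. The best order possible for any subspace, when $m\ge\log n$, is the Garnaev–Gluskin value $\sqrt{\alpha/\log(e/\alpha)}$ [11]. At the other extreme, $m=1$, Nguyen and Vu [18] proved delocalization and asymptotic normality for the normal vector of the span.

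In this paper we show that null-bernoulli matrices attain the optimal orders for every $m$ (Theorem 3). This follows from a sub-gaussian concentration inequality for the distance from a fixed vector to the span (Theorem 2). For $m=o(n)$ we prove a Gaussian factorization (Theorem 4). It gives Gordon's bound with its sharp leading constant (Theorem 5) and the constants $2$ and $2e$ (Theorem 6). If also $m/\log n\to\infty$, it gives the exact asymptotics of $c(\alpha)$ (Theorem 7). We know of no earlier result of optimal order for this model that covers all codimensions.

## 2. NULL-SPACE CHARACTERIZATIONS

Throughout, $c,C$ are positive absolute constants that may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $g,h$ are standard Gaussian vectors. The width of a bounded set $T$ is

$$\omega(T)=\mathbb E\sup_{x\in T\cup\{0\}}\langle g,x\rangle.$$

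The width of a cone is that of its intersection with the unit sphere. For $0<s\le n$ put $T_s=\{x\in S^{n-1}:\|x\|_1\le\sqrt s\}$. For $|K|=k$ and $\sigma\in\{\pm1\}^K$ put

$$\mathcal C_{K,\sigma}=\Big\{w:\sum_{i\in K}\sigma_iw_i+\sum_{i\notin K}|w_i|\le0\Big\},\qquad \mathcal C_K^+=\mathcal C_{K,\mathbf 1}\cap\{w:w_i\ge0\text{ for }i\notin K\}.$$

The next theorem collects known facts (see [5, 22, 23]). We include the proof because we need (4) for correlated Gaussians.

**Theorem 1 (Cones and their widths)** *A vector with support $K$ and signs $\sigma$ is recovered by (2) if and only if $\ker A\cap\mathcal C_{K,\sigma}=\{0\}$. For a non-negative vector and (3), the same holds with $\mathcal C_K^+$. If $B$ is a matrix with columns of norm at most one, then*

$$\omega\big(B(\mathcal C_{K,\sigma}\cap S^{n-1})\big)^2\le2k\log(en/k).\tag{4}$$

*Both cones have squared width $(2+o(1))k\log(n/k)$ as $k/n\to0$. Finally,*

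$$\omega(T_s)\le\sqrt s\,\big(1+\sqrt{2\log(n/s)}\big).\tag{5}$$

**Proof 1** For small $t>0$, the difference $\|x+tw\|_1-\|x\|_1$ equals $t$ times the expression defining $\mathcal C_{K,\sigma}$. Convexity gives both characterizations.

Let $a=B^Th$ and $t\ge0$. For a unit vector $w\in\mathcal C_{K,\sigma}$, subtract $t$ times the defining expression and apply Cauchy–Schwarz:

$$\langle a,w\rangle\le\Big(\sum_{i\in K}(a_i-t\sigma_i)^2+\sum_{i\notin K}(|a_i|-t)_+^2\Big)^{1/2}.$$

Since $\mathbb E(|a_i|-t)_+^2\le e^{-t^2/2}$, the choice $t^2=2\log(n/k)$ gives (4). Likewise, (5) follows from $\langle g,x\rangle\le t\sqrt s+\|(|g|-t)_+\|$ on $T_s$.

For the lower bound on the widths it suffices, by symmetry and inclusion, to treat $\mathcal C_K^+$. Fix an integer $L$ and take $Lk$ disjoint blocks of size $\lfloor(n-k)/(Lk)\rfloor$ outside $K$. Let $w$ equal $-1$ on $K$, $1/L$ at the largest coordinate of $g$ in each block, and zero elsewhere. Then $w\in\mathcal C_K^+$, $\|w\|^2=k(1+1/L)$, and $\mathbb E\langle g,w\rangle=(1-o(1))k\sqrt{2\log(n/k)}$. Now let $L\to\infty$. ■

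The unit vectors of all these cones lie in $T_{4k}$. Also, the cone of a vector with fewer than $k$ non-zero entries is contained in one of the cones with $|K|=k$.

## 3. PROBABILISTIC ANALYSIS

Let $z_1,\dots,z_n$ be independent and uniform on $\{\pm1\}^n$. For $1\le m\le n$ define

$$H_m=\operatorname{span}(z_1,\dots,z_{n-m}),\qquad D_m(x)=\sqrt n\,\|P_mx\|,$$

where $P_m$ is the orthogonal projector onto $H_m^\perp$. From now on $\ker A=H_m$. The first subsection treats all $m$, and the remaining ones treat $m=o(n)$. We use the following known results.

**(F1)** The event $F$ that $z_1,\dots,z_n$ are linearly independent has probability at least $1-Ce^{-cn}$ [15].

**(F2)** If $P$ is a fixed orthogonal projector of rank $r$, then $\mathbb P(\|Pz_1\|^2<r/2)\le2e^{-cr}$. This is a case of the Hanson–Wright inequality [26, Section 6.2].

**(F3)** Let $T$ lie in the unit ball, and suppose $\mathbb P(|X_x-X_y|>t\|x-y\|)\le Ce^{-ct^2}$ for all $x,y\in T$ and $t\ge0$. Then $\sup_{x,y\in T}|X_x-X_y|\le C(\omega(T)+t)$ with probability at least $1-2e^{-t^2}$. This is Talagrand's comparison theorem [26, Sections 8.5–8.6].

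**(F4)** For $m<r$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt r$ with probability at least $1-2e^{-ct^2}$ [26, Section 7.3]. An $r\times(r-m)$ standard Gaussian matrix has smallest singular value at least $um/\sqrt r$ with probability at least $1-(Cu)^{m+1}-e^{-cr}$ [21].

**(F5)** Let $X_{ij},Y_{ij}$ be centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Let $\psi_{ij}$ be deterministic. Then $\min_i\max_j(X_{ij}-\psi_{ij})$ is stochastically larger than its counterpart for $Y$, and $\max_{i,j}(X_{ij}-\psi_{ij})$ is stochastically smaller. These are the inequalities of Gordon and Slepian [12]. They extend by approximation to continuous processes on compact sets.

### 3.1. Arbitrary codimension

We expose the sign vectors one at a time, as is customary for random determinants, and follow the logarithm of the distance from a fixed unit vector $x$ to their span. (Expected residual projections for sub-gaussian vectors were studied by rank-one updates in [6].)

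Fix $2\le r\le n$, condition on $z_1,\dots,z_{n-r}$, and write $z=z_{n-r+1}$. Suppose that $P_r$ has rank $r$. Let $u=P_rx/\|P_rx\|$, or any unit vector in the range of $P_r$ if $P_rx=0$. Put

$$\xi=\langle z,u\rangle,\qquad Q=\|P_rz\|^2,\qquad\theta_r=\xi^2/Q\in[0,1],\qquad W=r\theta_r,$$

with $\theta_r=0$ if $Q=0$. Then

$$\|P_{r-1}x\|^2=(1-\theta_r)\|P_rx\|^2.\tag{6}$$

We always have $W\le r$. For $s<r$, the event $W>s$ requires $2\xi^2>s$ or $Q<r/2$. Hoeffding's inequality and (F2) therefore give

$$\mathbb P(W>s)\le Ce^{-cs}\quad\text{for all }s\ge0.\tag{7}$$

Moreover, $\mathbb E\xi^2=1$, $\mathbb EQ=r$ and $\operatorname{Var}Q=2\sum_{i\ne j}(P_r)_{ij}^2\le2r$. Since $W-\xi^2=W(1-Q/r)$, Cauchy–Schwarz gives $|\mathbb EW-1|\le C/\sqrt r$.

Define $V_r=-r\log(1-\min(\theta_r,1/2))$. Then $0\le V_r\le2W$ and $|V_r-W|\le2W^2/r$. Thus, conditionally on the past, $V_r$ has an exponential tail and mean $1+O(r^{-1/2})$. If $P_r$ does not have rank $r$, set $\theta_r=0$ and $V_r=1$. In either case,

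$$\mathbb E\big[e^{\lambda(V_r-1)/r}\mid z_1,\dots,z_{n-r}\big]\le\exp\big(C|\lambda|r^{-3/2}+C\lambda^2r^{-2}\big),\qquad|\lambda|\le cr.$$

Let $R_\ell=\sum_{r=\ell+1}^nV_r/r-\log(n/\ell)$. Iterate the last bound and use $\sum_{r=\ell+1}^n1/r=\log(n/\ell)+O(1/\ell)$. This gives $\mathbb Ee^{\lambda R_\ell}\le Ce^{C\lambda^2/\ell}$ for $|\lambda|\le c\ell$. By the Chernoff bound,

$$\mathbb P(|R_\ell|>s)\le Ce^{-c\ell s^2},\qquad0\le s\le1.\tag{8}$$

On $F$, (6) implies

$$D_\ell(x)\le\sqrt\ell\,e^{-R_\ell/2},\tag{9}$$

with equality unless $\theta_r>1/2$ for some $r>\ell$. By (7), that exception has probability at most $Ce^{-c\ell}$.

**Theorem 2 (Distances, Any $m$, Null-bernoulli)** *For all $1\le m\le n$, $x\in S^{n-1}$ and $t\ge0$,*

$$\mathbb P\big(|D_m(x)-\sqrt m|>t\big)\le Ce^{-ct^2}.\tag{10}$$

*For every $T\subset S^{n-1}$, with probability at least $1-Ce^{-t^2}$,*

$$\sup_{x\in T}|D_m(x)-\sqrt m|\le C(\omega(T)+t).\tag{11}$$

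**Proof 2** If $t\le4\sqrt m$, use equality in (9) and apply (8) with $\ell=m$ and $s=t/(4\sqrt m)$. The exceptional probabilities total at most $Ce^{-ct^2}$.

If $4\sqrt m<t<\sqrt n$, take $\ell=\lfloor t^2/4\rfloor\ge m$. By (8) and (9), we have $D_m(x)\le D_\ell(x)\le\sqrt{e\ell}\le t$ except with probability $Ce^{-c\ell}$. If $t\ge\sqrt n$, the event in (10) is empty. This proves (10).

For (11) we bound the increments, following the idea of [16]. Write $D=D_m$ and take unit vectors $x\ne\pm y$. Let $p,q$ be the unit vectors in the directions $x+y$ and $x-y$. They are orthogonal, so $v_\pm=(p\pm q)/\sqrt2$ are unit vectors. Polarization gives

$$D(x)^2-D(y)^2=\tfrac12\|x+y\|\,\|x-y\|\,\big(D(v_+)^2-D(v_-)^2\big).$$

Except with probability $Ce^{-ct^2}$, the values of $D$ at $x,q,v_+,v_-$ are within $t$ of $\sqrt m$. If $t\le\sqrt m/2$, the identity then gives $|D(x)-D(y)|\le8t\|x-y\|$. If $t>\sqrt m/2$, then $|D(x)-D(y)|\le\|x-y\|D(q)\le3t\|x-y\|$. Apply (F3), and use (10) at one point of $T$. ■

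For $m=1$, (10) says that the normal vector, scaled to length $\sqrt n$, is sub-gaussian in every direction. The tail bound in [18, Theorem 1.4] concerns coordinate directions and has a polynomial prefactor.

**Theorem 3 (Optimal order, Any $m$, Null-bernoulli)**

*(a) Let $0<\delta\le1/2$ and $C\delta^{-2}k\log(en/k)\le m\le n$. With probability at least $1-Ce^{-c\delta^2m}$, every $k$-sparse $x$ satisfies*

$$(1-\delta)\|x\|\le\sqrt{n/m}\,\|P_mx\|\le(1+\delta)\|x\|$$

*and is recovered by (2), and also by (3) if $x\ge0$.*

*(b) For every $1\le m\le n$, with probability at least $1-Ce^{-cm}$,*

$$\|w\|_1\ge c\sqrt{\frac m{\log(en/m)}}\;\|w\|\qquad\text{for all }w\in H_m.$$

**Proof 3** For (a), apply (11) to $T_{4k}$ with $t=c\delta\sqrt m$. By (5), $|D_m-\sqrt m|\le\delta\sqrt m$ on this set. It contains the $k$-sparse unit vectors and the unit vectors of the cones in Theorem 1.

For (b), take $s=c_0m/\log(en/m)$. By (5), $\omega(T_s)^2\le Cc_0\log(e/c_0)\,m$. If $c_0$ is a small constant, (11) with $t=c\sqrt m$ shows that $D_m>0$ on $T_s$. Hence $H_m\cap T_s=\emptyset$. ■

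### 3.2. A Gaussian factorization

To obtain constants, we project out most of the sign vectors and compare the images of the remaining ones with Gaussian vectors. Projection followed by a central limit theorem was used in [25, 18], in dimensions that are a small power of $n$. We need dimensions up to a small multiple of $n$, and exponential error bounds. For this we use a martingale embedding, in the spirit of [9].

**Lemma 1 (Coupling)** *Let $U$ be an $r\times n$ matrix with orthonormal rows, where $r\ge\log n$. Suppose every submatrix formed by $r$ columns has squared norm at most $\kappa<1$. Then there are a coupling of a uniform sign vector $z$ with a standard Gaussian $g\in\mathbb R^r$, and an event $\mathcal E$ of probability at least $1-e^{-4r}$, such that*

$$\mathbb E\big[e^{\langle\lambda,Uz-g\rangle}\mathbf 1_{\mathcal E}\big]\le e^{\nu^2\|\lambda\|^2/2}\quad\text{for all }\lambda\in\mathbb R^r,\qquad\nu^2=C\sqrt\kappa\log(e/\kappa).$$

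**Proof** Let $b$ be a Brownian motion in $\mathbb R^n$. Let $\tau_i$ be the exit time of $b_i$ from $(-1,1)$, and set $z_i=b_i(\tau_i)$. The function $p(t)=\mathbb P(\tau_1\ge t)$ is continuous, has integral one, and is at most $Ce^{-ct}$. Choose $L$ with $p(L)=\sqrt\kappa$, so that $L\le C\log(e/\kappa)$. Define

$$J_t=\operatorname{diag}(\mathbf 1_{\tau_i\ge t}),\qquad M_t=UJ_tU^T,\qquad\mathcal E=\Big\{\sup_{t\le L}\|M_t-p(t)I\|\le7\sqrt\kappa\Big\}.$$

*The probability of $\mathcal E$.* Fix $t$ and a unit vector $v$, and put $w=U^Tv$. Then

$$v^T(M_t-p(t)I)v=\sum_i(\mathbf 1_{\tau_i\ge t}-p(t))w_i^2.$$

The $r$ largest values of $w_i^2$ sum to at most $\kappa$. Each of the others is at most $\kappa/r$, so their squares sum to at most $\kappa/r$. By Hoeffding's inequality, the displayed sum is at most $\kappa+2\sqrt\kappa$ in absolute value, except with probability $2e^{-8r}$. A $1/4$-net of size $9^r$ gives $\|M_t-p(t)I\|\le6\sqrt\kappa$, except with probability $2\cdot9^re^{-8r}$.

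Apply this at the $n$ times where $p(t)=j/n$, $1\le j\le n$. Both $M_t$ and $p(t)$ decrease to zero, and $1/n\le\kappa$. Hence the bound $7\sqrt\kappa$ holds at all times, except with probability $2n9^re^{-8r}\le e^{-4r}$.

*The coupling.* Write the polar decomposition $UJ_t=M_t^{1/2}O_t$, where $O_t$ is a function of $J_t$ and $O_tO_t^T=I_r$. By Lévy's characterization, $\tilde b(t)=\int_0^tO_s\,db(s)$ is a Brownian motion in $\mathbb R^r$. With an independent standard Gaussian $h$, put

$$g=\int_0^L\sqrt{p(t)}\,d\tilde b(t)+\sqrt\vartheta\,h,\qquad\vartheta=\int_L^\infty p(t)\,dt.$$

Then $g$ is standard Gaussian. Also $\vartheta\le p(L)=\sqrt\kappa$, because the mean exit time from any point of $(-1,1)$ is at most one. With $z_i'=b_i(\tau_i\wedge L)$,

$$Uz-g=\int_0^L\big(M_t^{1/2}-\sqrt{p(t)}\,I\big)\,d\tilde b(t)+U(z-z')-\sqrt\vartheta\,h.$$

Condition on the path up to time $L$, which determines $\mathcal E$. The coordinates of $z-z'$ are then independent and centered. Each lies in an interval of length two and vanishes unless $\tau_i>L$. By Hoeffding's lemma, the last two terms contribute to the exponential moment a factor at most

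$$\exp\big(\tfrac12\lambda^TM_L\lambda+\tfrac12\vartheta\|\lambda\|^2\big)\le\exp\big(\tfrac92\sqrt\kappa\|\lambda\|^2\big)\quad\text{on }\mathcal E.$$

Since $(\sqrt s-\sqrt{s'})^2\le|s-s'|$, the inner product of the first term with $\lambda$ has quadratic variation at most $7L\sqrt\kappa\|\lambda\|^2$ on $\mathcal E$. Its exponential martingale has mean one. The claim follows, since $(7L+9)\sqrt\kappa\le\nu^2$. ■

For the rest of the paper let

$$\alpha=m/n,\qquad r=\lceil m\alpha^{-1/10}\rceil.$$

As $\alpha\to0$ we have $r/m\to\infty$, $r/n\to0$ and $r/\log n\to\infty$, uniformly in $m\ge1$. If $P_r$ has rank $r$, let the rows of $U$ be an orthonormal basis of $H_r^\perp$, chosen as a function of $H_r$. Otherwise let $U=0$. Put $B=\sqrt{n/r}\,U$. On $F$ we have $\|Bx\|=D_r(x)/\sqrt r$, so Theorem 2 applies to $B$.

**Theorem 4 (Factorization, Small $m/n$)** *For every $0<\delta<1/2$ there is $\alpha_0>0$ with the following property. If $1\le m\le\alpha_0n$, then on an enlarged probability space there are $m\times r$ matrices $G,\Delta$, where $G$ is standard Gaussian and independent of $B$, such that with probability at least $1-e^{-m}$,*

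$$\|\Delta\|\le\delta\sqrt m,\qquad(1-\delta)D_m(x)\le\|(G+\Delta)Bx\|\le(1+\delta)D_m(x)\quad\text{for all }x.$$

*In particular, $H_m=\ker\big((G+\Delta)B\big)$ on this event.*

**Proof 4** Apply (11) to $D_r$ and $T_r$, and use (5). Except with probability $Ce^{-cr}$, the matrix $U$ satisfies the hypothesis of Lemma 1 with $\kappa=C(r/n)\log(en/r)$. Then $\nu\le C(r/n)^{1/5}\le C\alpha^{9/50}$.

Condition on $z_1,\dots,z_{n-r}$, and apply Lemma 1 independently to the next $r-m$ vectors. We obtain

$$Y:=U[z_{n-r+1},\dots,z_{n-m}]=\Gamma+\Xi,$$

where $\Gamma$ is an $r\times(r-m)$ standard Gaussian matrix. If the hypothesis of the lemma fails, sample $\Gamma$ independently. Its conditional law is always the same, so $\Gamma$ is independent of $B$.

Let $\mathcal E'$ be the intersection of the $r-m$ events from Lemma 1. For unit vectors $u,v$, independence of the columns gives $\mathbb E[e^{\lambda u^T\Xi v}\mathbf 1_{\mathcal E'}]\le e^{\nu^2\lambda^2/2}$. The Chernoff bound and two $1/4$-nets give $\|\Xi\|\le C\nu\sqrt r$, except with probability $Ce^{-r}$.

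By (F4), $s_{\min}(\Gamma)\ge cm/\sqrt r$, except with probability $e^{-2m}+e^{-cr}$. Since $\nu r/m\le C\alpha^{2/25}$, we also have $s_{\min}(Y)\ge cm/\sqrt r$ for small $\alpha$.

The range of $\Gamma$ is a uniformly distributed subspace of codimension $m$. Sample $G$ from the conditional law of a standard Gaussian matrix given that its kernel is this subspace. Then $G$ is standard Gaussian, it is independent of $B$, and $G\Gamma=0$. Its singular values lie in $(1\pm\delta/2)\sqrt r$, except with probability $2e^{-c\delta^2r}$.

With $Y^+$ the pseudo-inverse, define $\Delta=-GYY^+=-G\Xi Y^+$. Then

$$\|\Delta\|\le C\sqrt r\cdot\nu\sqrt r\cdot\frac{\sqrt r}m=C\nu(r/m)^{3/2}\sqrt m\le C\alpha^{3/100}\sqrt m.$$

For small $\alpha$, the matrix $G+\Delta=G(I-YY^+)$ has $m$ singular values in $(1\pm\delta)\sqrt r$. It vanishes on the $(r-m)$-dimensional range of $Y$, which is therefore its kernel. Finally, $\sqrt r\operatorname{dist}(Bx,\operatorname{range}Y)=D_m(x)$. The exceptional probabilities total at most $e^{-m}$ when $\alpha$ is small. ■

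### 3.3. Preservation of widths

To use Theorem 4 we must compare $\omega(BT)$ with $\omega(T)$. Approximate preservation of norms on $T$ is not enough for this. We use in addition that the law of $H_r$ is invariant under signed permutations of the coordinates.

**Lemma 2 (Widths)** *For every $0<\delta<1$ there is $\alpha_0>0$ such that, for $1\le m\le\alpha_0n$ and every $T\subset S^{n-1}$,*

$$\mathbb P\big(|\omega(BT)-\omega(T)|>\delta(\omega(T)+\sqrt m)\big)\le Ce^{-c\delta^2m}.$$

**Proof** Fix a small $\eta>0$. Apply (10) to $D_r$ at the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. For small $\alpha$ we get

$$\max_{i,j}|(B^TB-I)_{ij}|\le\eta,\tag{12}$$

except with probability $Cn^2e^{-c\eta^2r}\le e^{-m}$. Fix such a $B$. Let $a=B^Th$, and let $g\in\mathbb R^n$ be independent of $a$. Write $a^*$ for the non-increasing rearrangement of $(|a_i|)$, and put

$$\ell_i=\sqrt{\log(en/i)},\qquad\zeta=\max_i|a_i^*-g_i^*|/\ell_i.$$

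*Step 1: $\mathbb E\zeta\to0$ as $\eta\to0$ and $n\to\infty$, uniformly in $B$.* The estimates below use only (12), so they also apply to $g$. Fix a small $\epsilon>0$, then a much smaller $\beta>0$, and suppose $\eta$ is sufficiently small. Let $i\le2\beta n$ and $u=n/i$. Markov's inequality for the number of large coordinates gives

$$\mathbb P\big(a_i^*>(1+\epsilon)\sqrt{2\log u}\big)\le2u^{-\epsilon}.$$

Next take $2i$ disjoint blocks of $\lfloor u/2\rfloor$ coordinates. We have $\mathbb E(a_j-a_l)^2\ge2(1-2\eta)$ for $j\ne l$. By the Sudakov–Fernique inequality, each block maximum has mean at least $(1-\epsilon/2)\sqrt{2\log u}$. By Gaussian concentration, it falls below $(1-\epsilon)\sqrt{2\log u}$ with probability at most $u^{-\epsilon^2/8}$. Markov's inequality for the number of such blocks gives

$$\mathbb P\big(a_i^*<(1-\epsilon)\sqrt{2\log u}\big)\le2u^{-\epsilon^2/8}.$$

Sum these bounds over the powers of two $i\le2\beta n$, and use monotonicity between them. For small $\beta$, with probability at least $1-\epsilon$, we have $|a_i^*/\ell_i-\sqrt2|\le C\epsilon$ for all $i\le\beta n$.

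For the remaining indices, note that the pairs $(a_j,a_l)$ converge uniformly in law to independent standard Gaussians. By Chebyshev's inequality, the empirical distribution function of $(|a_j|)$ converges in probability to that of $|g_1|$. The limiting upper quantile function is continuous on $[\beta,1]$. Hence $\max_{i\ge\beta n}|a_i^*-g_i^*|\to0$ in probability. Since $\epsilon$ was arbitrary, $\zeta\to0$ in probability.

Finally, $X=n^{-1}\sum_je^{a_j^2/8}$ satisfies $X\ge1$ and $\mathbb EX\le\sqrt2$. Moreover, $(a_i^*)^2\le8\log(nX/i)\le8\ell_i^2X$. Thus $\zeta$ is bounded in $L^2$, and $\mathbb E\zeta\to0$.

*Step 2: random signed permutations.* Let $\pi$ be an independent uniform signed permutation matrix. Suppose that a fixed vector $d$ satisfies $d_i^*\le\ell_i$ for all $i$. Then $n^{-1}\sum_je^{d_j^2/2}\le2\sqrt e$. The coordinates of a uniformly permuted vector are negatively associated [14]. In particular, the mean of a product of non-negative increasing functions of distinct coordinates is at most the product of their means. Applying this to $(|d_j|)$ gives

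$$\mathbb Ee^{\langle\pi d,x\rangle}\le\prod_i\Big(\frac1n\sum_j\cosh(x_id_j)\Big)\le e^{C\|x\|^2}.$$

By (F3), for $q\ge1$,

$$\Big\|\sup_{x\in T}|\langle\pi d,x\rangle|\Big\|_{L^q(\pi)}\le C(\omega(T)+\sqrt q).\tag{13}$$

*Step 3: comparison.* Arrange the entries of $g^*$ in the order and with the signs of $a$, and call the result $g'$. Then $(a-g')_i^*\le\zeta\ell_i$, and $\pi g'$ is standard Gaussian. Let $\varphi(y)=\sup_{x\in T\cup\{0\}}\langle y,x\rangle$. We have

$$\omega(B\pi^TT)-\omega(T)=\mathbb E_{a,g}\big[\varphi(\pi a)-\varphi(\pi g')\big]+\mathbb E_{a,g}\big[\varphi(\pi g')-\omega(T)\big].$$

Bound the first term by Minkowski's inequality and (13). Bound the second by Jensen's inequality and Gaussian concentration for the $1$-Lipschitz function $\varphi$. This gives

$$\|\omega(B\pi^TT)-\omega(T)\|_{L^q(\pi)}\le C(\mathbb E\zeta)(\omega(T)+\sqrt q)+C\sqrt q.$$

Choose $\eta$ and $\alpha_0$ so that $\mathbb E\zeta\le c\delta$, and apply Markov's inequality with $q=c\delta^2m$. (If $q<1$, the lemma is trivial.) The width $\omega(BT)$ depends only on $B^TB$, whose law is invariant under conjugation by $\pi$. So, for random $B$, the variables $\omega(BT)$ and $\omega(B\pi^TT)$ have the same law. ■

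### 3.4. Sharp constants

We first record what we need about Gaussian matrices. Parts (a) and (b) below go back to Gordon [12, 13]. Part (c) uses the exponential comparison that Stojnic applied to strong thresholds in [24].

**Lemma 3 (Gaussian matrices)** *Let $G$ be an $m\times r$ standard Gaussian matrix, and let $S$ be a compact subset of the ball of radius $\rho$. With probability at least $1-Ce^{-ct^2}$,*

*(a) $\ \sup_{y\in S}\big|\|Gy\|-\sqrt m\|y\|\big|\le\omega(S)+t\rho$;*

*(b) $\ \min_{\|v\|=1}\max_{y\in S\cup\{0\}}\langle v,Gy\rangle\ge\omega(S)-(\sqrt m+t)\rho$.*

*Moreover:*

*(c) if $S\subset S^{r-1}$, $m\ge2$, $s\ge0$ and $\omega(S)+s\le\sqrt{m/e}$, then $\mathbb P(\min_{y\in S}\|Gy\|\le s)\le3e^{-m/(2e)}$.*

**Proof** Take independent standard Gaussians $\gamma\in\mathbb R$, $h\in\mathbb R^m$ and $g\in\mathbb R^r$. For unit vectors $v$ put

$$X_{y,v}=\langle v,Gy\rangle+\gamma\|y\|,\qquad Y_{y,v}=\|y\|\langle h,v\rangle+\langle g,y\rangle.$$

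Their covariances differ by $(1-\langle v,v'\rangle)(\|y\|\|y'\|-\langle y,y'\rangle)$. This is non-negative, and it vanishes if $y=y'$ or $v=v'$. For (a), use both parts of (F5) with $\psi=\sqrt m\|y\|$. For (b), use (F5) with $v$ as the outer index. In both cases, finish by Gaussian concentration of $\gamma$, $\|h\|$ and $\sup_y\langle\pm g,y\rangle$.

For (c), let $\mu=\min_S\|Gy\|$ and $\lambda\ge0$. By (F5) and Gaussian concentration,

$$e^{\lambda^2/2}\,\mathbb Ee^{-\lambda\mu}\le e^{\lambda\omega(S)+\lambda^2/2}\,\mathbb Ee^{-\lambda\|h\|}.$$

Hence $\mathbb P(\mu\le s)\le\mathbb Ee^{-\lambda(\|h\|-b)}$, where $b=\sqrt{m/e}$. The density of $\|h\|$ is $f(u)=u^{m-1}e^{-u^2/2}/(2^{m/2-1}\Gamma(m/2))$. Choose $\lambda=(m-1)/b-b\ge0$. Concavity of the logarithm gives $f(u)\le f(b)e^{\lambda(u-b)-(u-b)^2/2}$. By Stirling's lower bound,

$$\mathbb P(\mu\le s)\le\sqrt{2\pi}\,f(b)\le\sqrt{2e}\,e^{-m/(2e)}.\qquad■$$

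The next theorem is the null-bernoulli counterpart of Gordon's theorem [13] and of the phase transition for convex cones [1]. Its error terms are relative to $m$ and $\omega(T)$, however large $n$ is.

**Theorem 5 (Sharp distances, Small $m/n$, Null-bernoulli)** *For every $0<\epsilon<1$ there is $\alpha_0>0$ with the following property. Let $1\le m\le\alpha_0n$, and let $T\subset S^{n-1}$ be closed. With probability at least $1-Ce^{-c\epsilon^2m}$:*

*(a) $\ \sup_{x\in T}|D_m(x)-\sqrt m|\le(1+\epsilon)\omega(T)+\epsilon\sqrt m$;*

*(b) if $T=\mathcal C\cap S^{n-1}$ for a convex cone $\mathcal C$, and $\omega(T)\ge(1+\epsilon)\sqrt m$, then $H_m$ meets $T$.*

**Proof 5** Let $\Lambda=\omega(T)+\sqrt m$, $\delta=c\epsilon$ and $\tilde A=(G+\Delta)B$. Apply (11) to $D_r$ with $t=\sqrt m$, and apply Lemma 2. With the required probability,

$$\sup_{x\in T}\big|\|Bx\|-1\big|\le C\Lambda/\sqrt r\le\delta\Lambda/\sqrt m,\qquad|\omega(BT)-\omega(T)|\le\delta\Lambda.$$

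Thus $BT$ lies in a ball of radius $\rho$ with $\sqrt m\rho\le\sqrt m+\delta\Lambda$. Condition on $B$, apply Lemma 3 to $S=BT$ with $t=\delta\sqrt m$, and intersect with the event of Theorem 4. Since $\|\Delta Bx\|\le2\delta\Lambda$ on $T$, we get

$$\sup_{x\in T}\big|\|\tilde Ax\|-\sqrt m\big|\le\omega(T)+C\delta\Lambda,\qquad\min_{\|v\|=1}\max_{x\in T\cup\{0\}}\langle v,\tilde Ax\rangle\ge\omega(T)-\sqrt m-C\delta\Lambda.$$

The first bound and Theorem 4 give (a).

Under the hypothesis of (b), the second bound is positive. The convex cone $\tilde A\mathcal C$ then lies in no half-space, so it equals $\mathbb R^m$. Suppose that $H_m\cap\mathcal C=\{0\}$. Given $x\in\mathcal C$, choose $x'\in\mathcal C$ with $\tilde Ax'=-\tilde Ax$. Then $x+x'\in H_m\cap\mathcal C$, so $x'=-x$. Thus $\mathcal C$ is a subspace on which $\tilde A$ is injective. This forces $\omega(T)\le\sqrt m$, a contradiction. ■

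**Theorem 6 (Weak and strong thresholds, Small $k/n$, Null-bernoulli)** *For every $0<\epsilon<1$ there are $\beta_0,c_\epsilon>0$ with the following property. Let $1\le k\le\beta_0n$ and $N=k\log(n/k)$. Each statement below holds with probability at least $1-Ce^{-c_\epsilon N}$, both for general vectors with (2) and for non-negative vectors with (3).*

*(a) A fixed vector with exactly $k$ non-zero entries is recovered if $m\ge(2+\epsilon)N$, and is not recovered if $m\le(2-\epsilon)N$.*

*(b) If $m\ge(2e+\epsilon)N$, all $k$-sparse vectors are recovered.*

**Proof 6** The subspaces $H_m$ are nested. We may therefore take $m$ to be the integer nearest the stated bound on the relevant side. Then $m/n$ is small when $\beta_0$ is small. Part (a) follows from Theorems 1 and 5.

For (b), fix $\delta$ small in terms of $\epsilon$. By (5), $\omega(T_{4k})\le C\sqrt m$. By (11), with probability at least $1-Ce^{-m}$, we have $1-\delta\le\|Bx\|\le1+\delta$ on $T_{4k}$. In particular, the columns of $B$ have norm at most $1+\delta$. Condition on such a $B$ and let

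$$S_{K,\sigma}=\{Bx/\|Bx\|:x\in\mathcal C_{K,\sigma}\cap S^{n-1}\}.$$

If $\delta$ and $\beta_0$ are small enough, (4) gives, for all $K$ and $\sigma$ at once,

$$\omega(S_{K,\sigma})+\delta\sqrt m\le\frac{1+\delta}{1-\delta}\sqrt{2k\log(en/k)}+\delta\sqrt m\le\sqrt{m/e}.$$

There are at most $(2en/k)^k$ pairs $(K,\sigma)$. By Lemma 3(c), we have $\|Gy\|>\delta\sqrt m$ on all the sets $S_{K,\sigma}$, except with probability

$$3\exp\Big(N+k\log(2e)-\frac m{2e}\Big)\le3e^{-\epsilon N/(4e)}.$$

On the event of Theorem 4, $\|\Delta\|\le\delta\sqrt m$. Hence $H_m=\ker((G+\Delta)B)$ meets every $\mathcal C_{K,\sigma}$ only at zero. Theorem 1 completes the proof. ■

**Theorem 7 (Sharp section constant, Null-bernoulli)** *If $m/n\to0$ and $m/\log n\to\infty$, then, in probability,*

$$\min_{0\ne w\in H_m}\frac{\|w\|_1}{\|w\|}=(1+o(1))\sqrt{\frac m{2\log(n/m)}}.$$

**Proof 7** Let $s_0=m/(2\log(n/m))$. Then $s_0\to\infty$ and $\log(n/s_0)\sim\log(n/m)$. For $s=(1-\epsilon)s_0$, (5) gives $\omega(T_s)^2\le(1-\epsilon+o(1))m$. By Theorem 5(a), $H_m$ misses $T_s$ with probability tending to one.

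For $s=(1+\epsilon)s_0$, consider the convex cone $\mathcal C=\{w:\sum_{i\ge2}|w_i|\le\sqrt s\,w_1\}$. Its elements satisfy $\|w\|_1\le(1+\sqrt s)\|w\|$. Fix $L$ and take $\ell=\lceil Ls\rceil$ disjoint blocks of size $\lfloor(n-1)/\ell\rfloor$ in $\{2,\dots,n\}$. Let $w_1=1$, and let $w$ equal $\sqrt s/\ell$ at the largest coordinate of $g$ in each block and zero elsewhere. Then $w\in\mathcal C$, $\|w\|^2\le1+1/L$, and $\mathbb E\langle g,w\rangle=(1-o(1))\sqrt{2s\log(n/s)}$.

Letting $L\to\infty$ gives $\omega(\mathcal C)^2\ge(1+\epsilon-o(1))m$. By Theorem 5(b), $H_m$ contains a non-zero element of $\mathcal C$ with probability tending to one. ■

## 4. CONCLUSION

For every $m$, the null-bernoulli matrices of [22] need only a constant factor more measurements for uniform $\ell_1$ recovery than the best matrices. Their null-spaces are Euclidean sections of $\ell_1^n$ of optimal order. For $k=o(n)$, their weak threshold is asymptotically the Gaussian one, and the Gaussian constant $2e$ suffices for strong recovery. We have not proved that $2e$ is necessary, and our sharp constants concern only the regime $m/n\to0$.
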